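# OPTIMAL CLASSIFICATION AFTER GENERATIVE COLLAPSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian mixture that is repeatedly refitted to its own samples loses all of its within-class variance, yet it remains useful for classification. Anonymous (2026) proved that regularized linear discriminant analysis (LDA), built from the collapsed model, has limiting excess risk $O(\Delta^{-2})$ at signal-to-noise ratio $\Delta$. We determine the best exponent that *any* classifier built from the collapsed model can achieve. For every dimension $d$ and every sample size $n\ge d+1$, the minimax limiting risk under a bounded condition number is $\Delta^{-\gamma+o(1)}$, where $\gamma=\gamma(n,d)>d+7/3$ is explicit. The upper and lower bounds match up to constants unless a certain finite maximum has a tie, in which case they differ by a power of $\log\Delta$. The optimal exponent is attained by an explicit nonlinear rule that uses the eigenvectors of the vanishing covariance matrix. We also find the exact order of the risk of plug-in LDA. A fixed ridge gives an exponent between $4$ and $6$. For $d\ge2$, using no ridge gives the exponent $1$. For $d\ge5$, a suitably decaying ridge gives $\lfloor(2d+4)/3\rfloor$.

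## 1 INTRODUCTION

When a generative model is trained on the output of its predecessor, sampling errors are inherited from one generation to the next. In Gaussian models the fitted covariance then tends to zero (Shumailov et al., 2024; Alemohammad et al., 2024; Bertrand et al., 2024). The model becomes useless as a sampler, but its parameters may still carry information about the original population.

Anonymous (2026) made this precise for the symmetric binary Gaussian mixture model (GMM). That paper shows that plug-in LDA with a fixed ridge beats random guessing after infinitely many generations. Its Theorem 4.2 bounds the limiting excess risk by $O(d\kappa^2/\Delta^2)$, where $\kappa$ is the condition number of the true covariance and $\Delta$ is the Mahalanobis signal-to-noise ratio (SNR). In the limit, that classifier depends on the fitted mean alone.

We ask how well one can classify using the whole collapsed model. The fitted covariance vanishes, but its eigenspaces converge, and they indicate the directions in which the fitted mean is likely to have drifted far. Using them changes the exponent of the risk from a constant to roughly the dimension.

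Our contributions are the following.

- **The minimax exponent.** Theorem 5.1, our main result, shows that the optimal limiting risk has an explicit exponent $\gamma\in(d+7/3,d+5)$. The lower bound covers all decision rules, including those that know the true covariance and know the true mean up to sign.
- **The exact order for a fixed ridge.** Theorem 4.1 replaces the quadratic bound by matching upper and lower bounds whose constants are absolute.
- **Vanishing regularization.** Theorem 4.2 gives the exact order for ridge parameters that decay exponentially at a non-critical rate, and for unregularized LDA.
- **The geometry of the collapse.** Section 3 describes the error of the terminal mean relative to the limiting eigenspaces and bounds its density.

The table lists the exponent $a$ in the rate $\Delta^{-a}$ for $d\geq 2$. The numbers $\nu_k$ and $\gamma$ are defined in Section 2.3.

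| Classifier | Exponent | $d=10$, $n\to\infty$ |
|---|---|---|
| Fixed ridge, bound of Anonymous (2026) | at least $2$ | at least $2$ |
| Fixed ridge, exact order | $\nu_1$ | $4$ |
| No ridge | $1$ | $1$ |
| Decaying ridge, regime $k\ge2$ | $\min\{\nu_k,d-k+1\}$ | $8$ (at $k=3$) |
| Optimal rule | $\gamma$ | $199/16\approx12.4$ |

### 1.1 Related work

**Model collapse.** The closest work is Anonymous (2026). We use its model and its notion of limiting risk. Its Lemma D.1 writes the terminal mean as a Gaussian scale mixture, and our Proposition 3.3(i) extends that argument. Suresh et al. (2024) study how fast variances collapse. Turgeman & Tirer (2026) characterize consistency of Gaussian retraining when real data keep arriving. Kanabar & Gastpar (2025) prove minimax bounds for recursive estimation of discrete distributions. These three papers concern estimation of the distribution, whereas we study classification from the last generation.

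**Random recursions.** The tail exponent of a scalar perpetuity is given by the theorem of Kesten (1973) and Goldie (1991). Kołodziejek & Szpojankowski (2026) extend it to orthogonally invariant matrix perpetuities, and Matsui & Świątkowski (2018) find the coordinatewise tail indices of triangular recursions. The appearance of the exponents $\nu_k$ is thus an instance of known theory. We need two further things: constants that are uniform in $n$ for Theorem 4.1, and a joint density bound for Theorem 5.1.

**Products of random matrices.** Convergence of the eigenspaces is a case of the theorem of Oseledets (1968), and the Lyapunov exponents of Gaussian products go back to Newman (1986). Lemma E.2 is motivated by the boundary theory of random walks on Lie groups (Furstenberg, 1963; Raugi, 1977). We prove the versions that we use.

## 2 PROBLEM FORMULATION

Under the symmetric binary GMM with parameter $(\mu,\Sigma)$, the label $Y$ is uniform on $\{\pm1\}$ and $X\mid Y\sim\mathcal N_d(Y\mu,\Sigma)$. The true parameter $(\mu_\star,\Sigma_\star)$ has $\mu_\star\ne0$ and $\Sigma_\star$ positive definite. We write $\Delta=(\mu_\star^\top\Sigma_\star^{-1}\mu_\star)^{1/2}$. The extreme eigenvalues of $\Sigma_\star$ are $\lambda_{\min}$ and $\lambda_{\max}$, and $\kappa=\lambda_{\max}/\lambda_{\min}$.

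For $y\in\mathbb R^d$, let $y_{\ge k}=(y_k,\dots,y_d)$. Unless stated otherwise, the positive constants $c,C$, and those implicit in $\asymp$, depend only on $n$, $d$ and, where it appears, the bound $K$ on the condition number.

### 2.1 The discard-workflow

Fix $n\ge d+1$ and start from $(\hat\mu_0,\hat\Sigma_0)=(\mu_\star,\Sigma_\star)$. Generation $t+1$ is the maximum likelihood fit to $n$ fresh labelled samples from generation $t$. This fit consists of the empirical mean and covariance of the Gaussian vectors $Y_iX_i$. Hence, given the past,

$$\hat\mu_{t+1}\sim\mathcal N_d(\hat\mu_t,\hat\Sigma_t/n)\quad\text{and}\quad n\hat\Sigma_{t+1}\sim\mathbb W_d(n-1,\hat\Sigma_t)\quad\text{are independent},\tag{2.1}$$

where $\mathbb W_d$ denotes the Wishart law.

### 2.2 Decision rules and their limiting risk

A *decision rule* is a sequence $f=(f_T)$ of measurable maps $f_T(x;\hat\mu_T,\hat\Sigma_T)\in\{\pm1\}$. Its expected risk at generation $T$ is

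$$\mathcal R_T(f;\mu_\star,\Sigma_\star)=\mathbb P\{f_T(X;\hat\mu_T,\hat\Sigma_T)\ne Y\},$$

where $(X,Y)$ is an independent draw from the true model. Let $\Theta(\Delta,K)$ be the set of parameters with SNR $\Delta$ and $\kappa\le K$. The *minimax limiting risk* is

$$\mathcal M(\Delta,K)=\inf_f\ \sup_{(\mu_\star,\Sigma_\star)\in\Theta(\Delta,K)}\ \limsup_{T\to\infty}\mathcal R_T(f;\mu_\star,\Sigma_\star).$$

The Bayes risk $\Phi(-\Delta)$ decays faster than any power of $\Delta$. All polynomial rates below therefore hold for the excess risk as well, once $\Delta$ is large.

### 2.3 The exponents

For $k\in[d]$, let $\nu_k$ be the positive solution of

$$\mathbb E\big[(\chi^2_{n-k}/n)^{\nu/2}\big]=\Big(\frac2n\Big)^{\nu/2}\frac{\Gamma((n-k+\nu)/2)}{\Gamma((n-k)/2)}=1.\tag{2.2}$$

The left side is strictly convex in $\nu$, equals $1$ at $\nu=0$, is less than $1$ at $\nu=2$, and tends to infinity. So $\nu_k$ exists and is unique, and the left side is less than $1$ on $(0,\nu_k)$.

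**Lemma 2.1.** *We have $4<\nu_1<6$ and $\nu_{k+1}>\nu_k+2$. For fixed $k$, $\nu_k\to2k+2$ as $n\to\infty$.*

The proof is in Appendix B. Define

$$\theta=\max_{k\in[d]}\frac{k}{\nu_k+k},\qquad \gamma=d-1+(1-\theta)(\nu_1+1),\tag{2.3}$$

and let $r$ be the number of indices attaining the maximum. Lemma 2.1 gives $1/(\nu_1+1)\le\theta<1/3$, and so $d+7/3<\gamma<d+5$. The limit $k/(3k+2)$ of the $k$-th ratio is strictly increasing in $k$. Hence, for fixed $d$, we have $r=1$ for all large $n$, and

$$\lim_{n\to\infty}\gamma=d-1+\frac{10(d+1)}{3d+2}.$$

Finally, put $\nu_0=0$ and

$$c_k=\nu_k-\nu_{k-1}>2,\qquad w_k=1+c_k>3,\qquad k\in[d].$$

## 3 THE GEOMETRY OF GENERATIVE COLLAPSE

### 3.1 A triangular form of the learning dynamics

Let $U$ be an upper triangular $d\times d$ matrix with independent entries, where

$$U(k,k)>0,\qquad nU(k,k)^2\sim\chi^2_{n-k},\qquad U(k,l)\sim\mathcal N(0,1/n)\quad(k<l).$$

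Let $g\sim\mathcal N_d(0,I/n)$ be independent of $U$. Take i.i.d. copies $(U_t,g_t)_{t\ge1}$ and an independent Haar orthogonal matrix $Q$. Set

$$A_T=U_1\cdots U_T,\qquad \xi^{(T)}=\sum_{t=1}^TA_{t-1}g_t,\qquad B=\Sigma_\star^{1/2}Q,\qquad b=B^{-1}\mu_\star,$$

with $A_0=I$. The vector $b$ is uniform on the sphere of radius $\Delta$.

**Proposition 3.1.** *The process $(\mu_\star+B\xi^{(T)},\,BA_TA_T^\top B^\top)_{T\ge0}$ has the same law as $(\hat\mu_T,\hat\Sigma_T)_{T\ge0}$.*

From now on we identify the two processes. All results of this section are proved in Appendix C.

### 3.2 Convergence of the eigenspaces

Write $A_T=D_TN_T$, where $D_T$ is diagonal with entries $D_T(k)$ and $N_T$ is upper triangular with unit diagonal. With $\psi$ the digamma function, let

$$\ell_k=\mathbb E\log U(k,k)^2=\psi\big((n-k)/2\big)-\log(n/2),$$

so that $0>\ell_1>\dots>\ell_d$.

Let $\hat\lambda_{1,T}\ge\dots\ge\hat\lambda_{d,T}$ be the eigenvalues of $\hat\Sigma_T$. Let $\hat P_{k,T}$ be the orthogonal projection onto the span of the eigenvectors with indices $k,\dots,d$. Let $P_k$ be the orthogonal projection onto $\{Be_1,\dots,Be_{k-1}\}^\perp$, so $P_1=I$. Since $\|P_kBy\|$ is the minimum of $\|B(y-v)\|$ over $v\in\operatorname{span}(e_1,\dots,e_{k-1})$,

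$$\sqrt{\lambda_{\min}}\,\|y_{\ge k}\|\le\|P_kBy\|\le\sqrt{\lambda_{\max}}\,\|y_{\ge k}\|.\tag{3.1}$$

**Proposition 3.2.** *Almost surely, $\|N_T\|+\|N_T^{-1}\|=e^{o(T)}$, and for every $k$,*

$$\hat\lambda_{k,T}=e^{T\ell_k+o(T)},\qquad \hat P_{k,T}\to P_k.$$

*Moreover $\xi^{(T)}$ converges to a limit $\xi$, and $\hat\mu_T\to\hat\mu_\infty=B(b+\xi)$.*

### 3.3 The law of the terminal error

The vector $\xi$ is independent of $Q$. It is the error of the terminal mean in coordinates adapted to the limiting eigenspaces. Put

$$V_{k,T}=\frac1n\sum_{0\le t<T}D_t(k)^2,\qquad V_k=V_{k,\infty}.$$

Below, $G$ denotes a standard Gaussian vector of the appropriate dimension, independent of everything else.

**Proposition 3.3.** *Let $k\in[d]$ and $T\le\infty$.*

*(i) If $Q'$ is an independent Haar orthogonal matrix of size $d-k+1$, then $Q'\xi^{(T)}_{\ge k}\overset d=\sqrt{V_{k,T}}\,G$.*

*(ii) For $x\ge0$, $\mathbb P\{V_k>x\}\asymp(1+x)^{-\nu_k/2}$. The constants are absolute when $k=1$.*

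Conditioning on $G$ gives

$$\mathbb P\{\sqrt{V_k}\,G_1>x\}\asymp(1+x_+)^{-\nu_k}\quad(x\in\mathbb R),\qquad \sup_{T\le\infty}\mathbb P\{\|\xi^{(T)}_{\ge k}\|\ge x\}\le Cx^{-\nu_k}\quad(x>0).\tag{3.2}$$

The first relation again has absolute constants when $k=1$. Thus each leading eigendirection that is projected out raises the tail exponent of the error by more than $2$.

The optimal classifier needs joint control of all the coordinates. Define

$$M_k(y)=\max\{1,|y_k|,\dots,|y_d|\},\qquad q(y)=\prod_{k=1}^dM_k(y)^{-w_k}.$$

**Theorem 3.1.** *The vector $\xi$ has a positive continuous density $p$, and $p\le Cq$.*

## 4 HOW WELL DOES PLUG-IN LDA PERFORM?

Given ridge parameters $\delta_T\ge0$, plug-in LDA is the rule

$$f_T^{\delta}(x)=\operatorname{sign}\big(x^\top(\hat\Sigma_T+\delta_TI)^{-1}\hat\mu_T\big).$$

The proofs for this section are in Appendix D.

### 4.1 A fixed ridge

**Theorem 4.1.** *Let $\delta_T\equiv\delta>0$ and*

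$$\rho=\frac{\|\mu_\star\|^2}{\sqrt{\mu_\star^\top\Sigma_\star\mu_\star+\operatorname{tr}(\Sigma_\star^2)}}.$$

*There are absolute constants $c,C>0$ such that, for all $d$, all $n\ge d+1$ and all $(\mu_\star,\Sigma_\star)$,*

$$c(1+\rho)^{-\nu_1}\le\lim_{T\to\infty}\mathcal R_T(f^\delta;\mu_\star,\Sigma_\star)\le C(1+\rho)^{-\nu_1}.$$

Since $\|\mu_\star\|^2\ge\lambda_{\min}\Delta^2$ and $\nu_1>4$, the limiting risk is at most

$$C\big(\kappa/\Delta^2+d\kappa^2/\Delta^4\big)^2.$$

For isotropic covariance, the risk tends to zero exactly when $\Delta/d^{1/4}\to\infty$. The earlier bound required $\Delta/d^{1/2}\to\infty$.

### 4.2 A vanishing ridge

**Theorem 4.2.** *Let $2\le k\le d$, and suppose that $T^{-1}\log\delta_T\to\ell\in[-\infty,\ell_{k-1})$. If $k<d$, suppose also that $\ell>\ell_k$. Then, for $\Delta\ge2$ and $(\mu_\star,\Sigma_\star)\in\Theta(\Delta,K)$,*

$$\lim_{T\to\infty}\mathcal R_T(f^\delta;\mu_\star,\Sigma_\star)\asymp\begin{cases}\Delta^{-\min\{\nu_k,\,d-k+1\}},&\nu_k\ne d-k+1,\\ \Delta^{-\nu_k}\log\Delta,&\nu_k=d-k+1.\end{cases}$$

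Such a ridge discards the $k-1$ leading eigendirections. This lightens the tail of the error, but it may discard most of the signal too. The two terms in the minimum reflect these two effects.

Unregularized LDA belongs to the case $k=d$ and has risk of order $1/\Delta$. For $d\ge5$, the choice $k=\lceil(d-1)/3\rceil$ satisfies $\nu_k>2k+2\ge d-k+1$, and it gives the exponent $\lfloor(2d+4)/3\rfloor$.

## 5 THE OPTIMAL RATE AFTER GENERATIVE COLLAPSE

One can do better by using all the projections together. For a scale $\sigma>0$, define

$$\hat L_T(v)=\sum_{k=1}^dw_k\log\big(\sigma+\|\hat P_{k,T}v\|\big).$$

The *eigenspace rule* assigns $x$ to the class whose fitted centre is nearer in this sense:

$$f_T^{\rm eig}(x)=\begin{cases}+1,&\hat L_T(x-\hat\mu_T)\le\hat L_T(x+\hat\mu_T),\\-1,&\text{otherwise.}\end{cases}\tag{5.1}$$

As $n\to\infty$, the weights tend to $(5,3,\dots,3)$.

**Theorem 5.1 (Minimax rate).** *Fix $d\ge1$, $n\ge d+1$ and $K\ge1$. For every $\Delta\ge2$,*

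$$c\,\Delta^{-\gamma}\le\mathcal M(\Delta,K)\le C\,\Delta^{-\gamma}(\log\Delta)^{r-1}.$$

*More precisely, the following hold.*

*(i) For every $(\mu_\star,\Sigma_\star)$ with SNR $\Delta$ and every decision rule $f$,*

$$\liminf_{T\to\infty}\ \max_{\pm}\ \mathcal R_T(f;\pm\mu_\star,\Sigma_\star)\ge c\,\Delta^{-\gamma},$$

*where $c$ depends only on $(n,d)$.*

*(ii) On $\Theta(\Delta,K)$, the rule (5.1) with $\sigma=\|x\|/\Delta$ satisfies*

$$\limsup_{T\to\infty}\mathcal R_T(f^{\rm eig};\mu_\star,\Sigma_\star)\le C\,\Delta^{-\gamma}(\log\Delta)^{r-1}.$$

*The same bound holds for a constant $\sigma$ whenever the spectrum of $\Sigma_\star/\sigma^2$ lies in $[1/K,K]$.*

In particular, the choice $\sigma=1$ uses no knowledge of the true parameter and attains the exponent $\gamma$ for each fixed $\Sigma_\star$.

For $d\ge2$, the exponent $\gamma$ is strictly larger than every exponent in Section 4. Those of Theorem 4.2 are at most $d-1$. Also $\gamma-\nu_1=d-\theta(\nu_1+1)>0$, because $k(\nu_1+1)/(\nu_k+k)$ equals $1$ for $k=1$ and is less than $k$ otherwise. The next result shows that the gain comes from the collapsed covariance.

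**Proposition 5.1.** *If $f_T$ does not depend on $\hat\Sigma_T$, then the lower bound in Theorem 5.1(i) holds with $\nu_1$ in place of $\gamma$.*

Here is an outline of the proof of Theorem 5.1; the details are in Appendix E. As $T\to\infty$, the matrix $A_T$ becomes independent of $\xi^{(T)}$ in total variation. Deciding between $\mu_\star$ and $-\mu_\star$ is then at least as hard as deciding between $\xi+b$ and $\xi-b$ with $b$ known.

To confuse these two hypotheses, one of the two candidate errors must have length of order $\Delta$. Its most likely location is a tube around the first axis, where the density is of order $\tau=\Delta^{-\nu_1-1}$. Hitting the tube costs a factor $\Delta^{-(d-1)}$, and the other candidate contributes $\int\min\{p,\tau\}\approx\tau^{1-\theta}$. The product is $\Delta^{-\gamma}$. The rule (5.1) is, up to constants, a likelihood ratio test with $q$ in place of $p$.

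## 6 DISCUSSION

A covariance matrix that has collapsed to zero still matters for prediction. The fitted mean alone supports a risk exponent below $6$ in every dimension, while the mean and the covariance together support an exponent above $d+7/3$.

The results have three limitations. First, the limit $T\to\infty$ is taken before $\Delta\to\infty$, and it presumes exact access to the eigenvectors of a very ill-conditioned matrix. Second, the constants in Theorems 4.2 and 5.1 depend on $(n,d,K)$. Third, we do not know whether the maximum in (2.3) ever has a tie. If it does, our bounds determine the exponent but leave a logarithmic gap.

## A PRELIMINARIES

We write $\mathrm{TV}(X,X')\in[0,1]$ for the total variation distance between the laws of $X$ and $X'$. We use four classical facts.

**Fact A.1 (Bartlett decomposition; see Muirhead, 1982).** Let $m\ge j$. Let $R$ be a $j\times j$ upper triangular matrix with independent entries, where $R(k,k)>0$, $R(k,k)^2\sim\chi^2_{m-k+1}$, and the entries above the diagonal are standard normal. Then $R^\top R\sim\mathbb W_j(m,I)$.

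**Fact A.2 (Prokhorov, 1952).** Standardized sums of i.i.d. real variables with a density and finite variance converge to $\mathcal N(0,1)$ in total variation.

**Fact A.3 (Paley–Zygmund).** If $S\ge0$ and $0<\mathbb ES^2<\infty$, then $\mathbb P\{S>\mathbb ES/2\}\ge(\mathbb ES)^2/(4\,\mathbb ES^2)$.

**Fact A.4.** If $S$ has a log-concave density, then its survival function is log-concave. Hence the law of $S-u$ given $S>u$ is stochastically non-increasing in $u$.

## B PROOFS FOR SECTION 2

**Proof of Lemma 2.1.** The second moment of $\chi^2_{n-1}/n$ is $1-n^{-2}<1$. Its third moment is $(n^2-1)(n+3)/n^3>1$. Hence $4<\nu_1<6$.

With $a=(n-k)/2$,

$$\log\mathbb E\big[(\chi^2_{n-k}/n)^\alpha\big]=\int_a^{a+\alpha}\{\psi(x)-\log(n/2)\}\,dx.\tag{B.1}$$

Let $k<d$ and $\alpha=\nu_k/2$. The average of $\psi$ over $[a,a+\alpha]$ is then $\log(n/2)$. Since $\psi$ is strictly concave, its average over the larger concentric interval $[a-\frac12,a+\alpha+\frac12]$ is smaller. By (B.1), $\mathbb E[(\chi^2_{n-k-1}/n)^{\alpha+1}]<1$. Thus $\nu_{k+1}/2>\alpha+1$.

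Finally, $\psi(x)=\log x-1/(2x)+O(x^{-2})$. For fixed $k$ and $\alpha$, the right side of (B.1) is therefore $\alpha(\alpha-k-1)/n+O(n^{-2})$. So its positive zero tends to $k+1$. ∎

## C PROOFS FOR SECTION 3

### C.1 Proof of Proposition 3.1

Let $Q_0=Q,Q_1,Q_2,\dots$ be i.i.d. Haar matrices, independent of all the $U_t$ and $g_t$. Put

$$\Gamma_t=Q_{t-1}U_tQ_t^\top,\qquad h_t=Q_{t-1}g_t.$$

By Fact A.1, $W=U^\top U$ satisfies $nW\sim\mathbb W_d(n-1,I)$. The polar decomposition of $U$ gives $QU\overset d=QW^{1/2}$. For any fixed orthogonal $O$,

$$QW^{1/2}O=(QO)(O^\top WO)^{1/2}\overset d=QW^{1/2}.$$

So the conditional law of $\Gamma_t$ given $(Q_s,U_{s+1})_{s\ge t}$ is the law of $QW^{1/2}$. It follows that the $\Gamma_t$ are i.i.d. and that $n\Gamma_t\Gamma_t^\top\sim\mathbb W_d(n-1,I)$. The $h_t$ are i.i.d. $\mathcal N_d(0,I/n)$ and independent of all these matrices.

Let $C_t=\Sigma_\star^{1/2}\Gamma_1\cdots\Gamma_t=BA_tQ_t^\top$. The proposed covariance at time $t$ is $C_tC_t^\top$, and at time $t+1$ it is $C_t\Gamma_{t+1}\Gamma_{t+1}^\top C_t^\top$. The proposed mean has increment $BA_tg_{t+1}=C_th_{t+1}$. These are the transitions (2.1), and the initial values agree. ∎

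### C.2 Proof of Proposition 3.2

Almost surely $D_t(k)=e^{t\ell_k/2+o(t)}$, by the strong law, and $\|U_t\|\le e^{o(t)}$, by the Borel–Cantelli lemma. For $l>k$, iterating $A_t=A_{t-1}U_t$ gives

$$A_T(k,l)=\sum_{t=1}^T\sum_{j=k}^{l-1}A_{t-1}(k,j)\,U_t(j,l)\,\frac{D_T(l)}{D_t(l)}.$$

We claim that $|A_T(k,l)|\le e^{T\ell_k/2+o(T)}$ for all $l\ge k$. This holds for $l=k$. If it holds for the columns before $l$, each summand has absolute value at most $\exp\{t\ell_k/2+(T-t)\ell_l/2+o(T)\}$, uniformly in $t\le T$. Since $\ell_l<\ell_k$, the claim follows by induction.

Hence $\|N_T\|=e^{o(T)}$. The entries of $N_T^{-1}$ are polynomials in those of $N_T$, so $\|N_T^{-1}\|=e^{o(T)}$ too. Also $\|A_T\|$ decays exponentially, so $\xi^{(T)}$ converges.

The singular values of $BD_TN_T$ agree with those of $D_T$ up to factors $e^{o(T)}$. This gives the eigenvalue asymptotics.

Let $k\ge2$, and let $v$ be a unit vector in the range of $P_k$. The first $k-1$ coordinates of $B^\top v$ vanish. Therefore

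$$\hat\lambda_{k-1,T}\|(I-\hat P_{k,T})v\|^2\le v^\top\hat\Sigma_Tv=\|N_T^\top D_TB^\top v\|^2\le e^{T\ell_k+o(T)}.$$

Thus $(I-\hat P_{k,T})P_k\to0$. The two projections have equal rank, so $\hat P_{k,T}\to P_k$. ∎

### C.3 Proof of Proposition 3.3

**Step 1: the scale mixture.** The vector $\xi^{(T)}_{\ge k}$ is built from $(g_t)_{\ge k}$ and the lower right blocks of the $U_t$ of size $d-k+1$. After multiplication by $\sqrt n$, these blocks are Bartlett factors with $n-k$ degrees of freedom. The construction of Section C.1, applied to them, gives

$$Q'\xi^{(T)}_{\ge k}=\sum_{t<T}C_th_{t+1},\qquad C_t=\Gamma_1\cdots\Gamma_t,\qquad n\Gamma_t\Gamma_t^\top\sim\mathbb W_{d-k+1}(n-k,I).$$

For fixed $v\ne0$, the ratios $\|C_{t+1}^\top v\|^2/\|C_t^\top v\|^2$ are i.i.d. with law $\chi^2_{n-k}/n$. Conditioning on the matrices, the characteristic function at $v$ is therefore $\mathbb E\exp(-\|v\|^2V_{k,T}/2)$. This proves (i).

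For (ii), write $\alpha=\nu_k/2>2$, $V=V_k$, $Z=U(k,k)^2$, $\Pi_t=D_t(k)^2$ and $\Pi^*=\sup_t\Pi_t$. By (2.2), $\Pi_t^\alpha$ is a martingale with mean one. Hence $\mathbb P\{\Pi^*>u\}\le u^{-\alpha}$.

**Step 2: the upper tail bound.** We use the stopping argument of the Garsia–Neveu lemma (see Dellacherie & Meyer, 1982). Let $\tau$ be the first $t$ with $n^{-1}\sum_{s\le t}\Pi_s>x$. Then $\{\tau<\infty\}=\{V>x\}$. On this event $V-x\le n^{-1}\sum_{s\ge\tau}\Pi_s$, and the conditional mean of this sum at time $\tau$ is $\Pi_\tau/k\le\Pi^*$. Consequently,

$$x\,\mathbb P\{V>2x\}\le\mathbb E[\Pi^*;V>x]\le\int_0^\infty\min\{u^{-\alpha},\mathbb P\{V>x\}\}\,du\le2\,\mathbb P\{V>x\}^{1-1/\alpha}.$$

So $h(x)=x^\alpha\mathbb P\{V>x\}$ satisfies $h(2x)\le2^{\alpha+1}h(x)^{1-1/\alpha}$. Since $h\le1$ on $(0,1]$, induction gives $h\le2^{\alpha(\alpha+1)}$ everywhere. For $k=1$ this is at most $2^{12}$.

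**Step 3: the lower tail bound.** For $x\ge1$, now let $\tau$ be the first $t$ with $\Pi_t>x$. Before time $\tau$ we have $\Pi_t\le x$, and $\Pi_t\to0$ almost surely. Optional stopping thus gives $\mathbb E[\Pi_\tau^\alpha;\tau<\infty]=1$.

The density of $\log Z$ is log-concave. By Fact A.4, for $z\ge1$,

$$\mathbb E[(Z/z)^\alpha\mid Z>z]\le\mathbb E[Z^\alpha\mid Z>1]\le1/\mathbb P\{Z>1\}.$$

Apply this with $z=x/\Pi_{t-1}$ on $\{\tau\ge t\}$ and sum over $t$. We obtain $\mathbb P\{\tau<\infty\}\ge\mathbb P\{Z>1\}x^{-\alpha}$. By the strong Markov property, for every $a>0$,

$$\mathbb P\{V>ax\}\ge\mathbb P\{Z>1\}\,\mathbb P\{V>a\}\,x^{-\alpha}.$$

Since $V\ge1/n$, the choice $a=1/(2n)$ proves the lower bound for every $k$.

For $k=1$, take $a=1/4$ instead. The central limit theorem gives $\inf_{n\ge2}\mathbb P\{Z>1\}>0$. The variable $V_{1,n}$ has mean $1-(1-1/n)^n\ge1/2$. Its second moment is at most $1$, because $\mathbb E\Pi_t^2\le1$. Fact A.3 gives $\mathbb P\{V>1/4\}\ge1/16$. So the constants are absolute. ∎

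### C.4 Proof of Theorem 3.1

Separating the first step of the recursion gives

$$\xi^{(T+1)}\overset d=g+U\xi^{(T)},\qquad \xi\overset d=g+U\xi,\tag{C.1}$$

where $(U,g)$ is independent of the vectors on the right. The Gaussian term $g$ shows that $\xi$ has a positive continuous density.

**Step 1: a joint tail bound.** We prove that

$$\mathbb P\Big\{\prod_{k=1}^dM_k(\xi)^{c_k}\ge x\Big\}\le C/x,\qquad x>0.\tag{C.2}$$

For $X\ge0$, let $[X]=\sup_{x>0}x\,\mathbb P\{X>x\}$. Then $[\max\{X,X'\}]\le[X]+[X']$. Also $[HX]\le(\mathbb EH)\,[X]$ when $H\ge0$ is independent of $X$.

Adopt the convention $y_{d+1}=1$. For a map $\pi:[d]\to[d+1]$ with $\pi(k)\ge k$ for all $k$, set

$$m_\pi(y)=\prod_{k=1}^d|y_{\pi(k)}|^{c_k}=\prod_{l=1}^d|y_l|^{a_l},\qquad a_l=\sum_{k:\pi(k)=l}c_k.$$

Then $\prod_kM_k(y)^{c_k}=\max_\pi m_\pi(y)$, and $a_1+\dots+a_l\le\nu_l$ for every $l$. By Fatou's lemma, (C.2) follows once we show that $\sup_T[m_\pi(\xi^{(T)})]<\infty$ for each $\pi$. We use downward induction on $\sum_k\pi(k)$.

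If at most one $a_l$ is nonzero, the claim is trivial or follows from (3.2). This includes the base case $\pi\equiv d+1$.

Otherwise, the last nonzero exponent satisfies $0<a_l<\nu_l$, and every exponent satisfies $a_l\le\nu_l$. By (2.2) and independence, $\mathbb E\prod_lU(l,l)^{a_l}<1$. Choose $\eta>0$ such that

$$\varrho=(1+\eta)^{\nu_d}\,\mathbb E\prod_lU(l,l)^{a_l}<1.$$

Let $H$ be $1$ plus the sum of the absolute values of all entries of $U$ and $g$. If $y=g+Uz$, then for $l\le d$,

$$|y_l|\le\max\Big\{(1+\eta)U(l,l)|z_l|,\ (1+\eta^{-1})H\max_{l<j\le d+1}|z_j|\Big\}.$$

Insert this in each factor of $m_\pi$, and recall that $\sum_kc_k=\nu_d$. We get

$$m_\pi(y)\le\max\Big\{(1+\eta)^{\nu_d}\prod_lU(l,l)^{a_l}\,m_\pi(z),\ \ CH^{\nu_d}\max_{\pi'}m_{\pi'}(z)\Big\},$$

where $\pi'$ ranges over the maps with $\pi'\ge\pi$ pointwise and $\pi'\ne\pi$. By (C.1) and the induction hypothesis,

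$$[m_\pi(\xi^{(T+1)})]\le\varrho\,[m_\pi(\xi^{(T)})]+C.$$

Since $\xi^{(0)}=0$, this sequence is bounded. This proves (C.2).

**Step 2: the one-step density.** Let $p(y\mid z)$ be the density of $g+Uz$. The coordinates of this vector are independent.

After division by $M_k(z)$, the $k$-th coordinate is a linear combination of at most $d+1$ independent variables, each with density at most $Ce^{-cu^2}$. All coefficients lie in $[-1,1]$, and one of them is $\pm1$. Let $S$ be the sum of the remaining terms; it is sub-Gaussian uniformly in $z$. The density of the combination at $u$ is then at most

$$C\,\mathbb Ee^{-c(u-S)^2}\le Ce^{-cu^2/4}+C\,\mathbb P\{|S|>|u|/2\}\le C'e^{-c'u^2}.$$

Put $s=\max\{1,\max_k|y_k|/M_k(z)\}$. We have shown that $p(y\mid z)\le Ce^{-cs^2}\prod_kM_k(z)^{-1}$. Since $M_k(z)$ is non-increasing in $k$, we also have $M_k(y)\le sM_k(z)$ for all $k$. Therefore

$$p(y\mid z)\le C\prod_{k=1}^d\frac1{M_k(z)}\min\Big\{1,\frac{M_k(z)}{M_k(y)}\Big\}^{w_k+1}.\tag{C.3}$$

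**Step 3: summation over scales.** By (C.1), $p(y)=\mathbb E\,p(y\mid\xi)$. For integers $j_1,\dots,j_d\ge0$, consider the event that $2^{j_k}\le M_k(\xi)<2^{j_k+1}$ for all $k$. By (C.2), its probability is at most $C\prod_k2^{-c_kj_k}$. Combining this with (C.3),

$$p(y)\le C\prod_{k=1}^d\sum_{j\ge0}2^{-w_kj}\min\Big\{1,\frac{2^j}{M_k(y)}\Big\}^{w_k+1}\le C\prod_{k=1}^dM_k(y)^{-w_k}.\qquad∎$$

## D PROOFS FOR SECTION 4

### D.1 A key lemma

**Lemma D.1.** *Let $m\ne0$ and let $S$ be positive definite, in any dimension. Let $X\sim\mathcal N(m,S)$ be independent of $W=m+\sqrt{V_k}S^{1/2}G$. Put $s^2=m^\top Sm+\operatorname{tr}(S^2)$ and $\rho=\|m\|^2/s$. Then*

$$\mathbb P\{X^\top W\le0\}\asymp(1+\rho)^{-\nu_k},$$

*with absolute constants when $k=1$.*

*Proof.* Let $\Lambda=\|S^{1/2}X\|$, so that $\mathbb E\Lambda^2=s^2$. Conditioning on $X$ and using (3.2),

$$\mathbb P\{X^\top W\le0\}\asymp\mathbb E\big(1+(X^\top m)_+/\Lambda\big)^{-\nu_k}.\tag{D.1}$$

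The variable $X^\top m$ is Gaussian with mean $\rho s$ and variance at most $s^2$. Apply Minkowski's inequality to the squared coordinates of $S^{1/2}X$. This gives $\mathbb E\Lambda^4\le3s^4$, and $\mathbb E\Lambda^u\le C_us^u$ for $u\ge2$, with $C_u$ independent of the dimension.

For the upper bound, split according to whether $X^\top m\ge\rho s/2$. The right side of (D.1) is at most

$$\Phi(-\rho/2)+\mathbb E\big(2\Lambda/(\rho s)\big)^{\nu_k}\le C\rho^{-\nu_k}.$$

It is also at most $1$.

For the lower bound, Fact A.3 gives $\mathbb P\{\Lambda^2>s^2/2\}\ge1/12$. Also $\mathbb P\{X^\top m>(\rho+3)s\}\le\Phi(-3)<1/100$. So with probability at least $1/12-1/100$, the integrand in (D.1) is at least $(1+\sqrt2(\rho+3))^{-\nu_k}$.

For $k=1$ all the constants are absolute, because $4<\nu_1<6$. ∎

### D.2 Proof of Theorem 4.1

The linear classifier with direction $v\ne0$ has risk $\mathbb P\{X^\top v\le0\}$, where $X\sim\mathcal N_d(\mu_\star,\Sigma_\star)$. This is continuous in $v$ and invariant under positive scaling.

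By Proposition 3.2, $\delta(\hat\Sigma_T+\delta I)^{-1}\hat\mu_T\to\hat\mu_\infty$ almost surely. By Proposition 3.3(i), $\hat\mu_\infty\overset d=\mu_\star+\sqrt{V_1}\Sigma_\star^{1/2}G$, which is almost surely nonzero. Bounded convergence and Lemma D.1 finish the proof. ∎

### D.3 Proof of Theorem 4.2

By Proposition 3.2, the ratio $(\hat\lambda_{d,T}+\delta_T)/(\hat\lambda_{j,T}+\delta_T)$ tends to $0$ for $j<k$ and to $1$ for $j\ge k$. Hence

$$(\hat\lambda_{d,T}+\delta_T)(\hat\Sigma_T+\delta_TI)^{-1}\hat\mu_T\to P_k\hat\mu_\infty=P_k\mu_\star+P_kB\xi.$$

The matrix $P_kB$ annihilates $e_1,\dots,e_{k-1}$. Replacing $Q$ by $Q\operatorname{diag}(I_{k-1},Q')$, with $Q'$ an independent Haar matrix, changes neither the law of $Q$ nor the projection $P_k$. Proposition 3.3(i) therefore gives

$$P_k\hat\mu_\infty\overset d=P_k\mu_\star+\sqrt{V_k}\,P_kBG,$$

with $Q$, $V_k$ and $G$ independent. This vector is almost surely nonzero.

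Condition on $Q$, and apply Lemma D.1 on the range of $P_k$ with $m=P_kBb$ and $S=P_k\Sigma_\star P_k$. On that space the eigenvalues of $S$ lie in $[\lambda_{\min},\lambda_{\max}]$. By (3.1), $1+\rho\asymp1+\|b_{\ge k}\|$. So the limiting risk is of order $\mathbb E(1+\|b_{\ge k}\|)^{-\nu_k}$.

The ratio $\|b_{\ge k}\|^2/\Delta^2$ has the Beta law with parameters $(d-k+1)/2$ and $(k-1)/2$. Thus $\mathbb P\{\|b_{\ge k}\|\le u\}\asymp(u/\Delta)^{d-k+1}$ for $0<u\le\Delta$. Integration by parts gives

$$\mathbb E(1+\|b_{\ge k}\|)^{-\nu_k}\asymp\Delta^{-\nu_k}+\Delta^{-(d-k+1)}\int_0^\Delta\frac{u^{d-k+1}}{(1+u)^{\nu_k+1}}\,du,$$

which has the stated order. ∎

## E PROOFS FOR SECTION 5

### E.1 Proof of Theorem 5.1(ii)

**Lemma E.1.** *Let $J(v)=\int\min\{q(y),q(y+v)\}\,dy$. If $v$ is uniform on the sphere of radius $R\ge1$, then*

$$\mathbb EJ(v)\le CR^{-\gamma}(1+\log R)^{r-1}.$$

*Proof.* **Step 1: level sets of $q$.** Take integers $j_1\ge\dots\ge j_d\ge j_{d+1}=0$, and put $u_k=j_k-j_{k+1}$. Consider the set on which $2^{j_k}\le M_k<2^{j_k+1}$ for all $k\in[d]$. Its volume is at most $4^d2^{\sum_kku_k}$. Since $w_1+\dots+w_k=\nu_k+k$, we have $q\le2^{-\sum_k(\nu_k+k)u_k}$ on it. These sets cover $\mathbb R^d$, so for $L\ge0$,

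$$\operatorname{vol}\{q\ge2^{-L}\}\le C\sum_{u\in\mathbb Z_+^d:\ \sum_k(\nu_k+k)u_k\le L}2^{\sum_kku_k}.$$

Let $i$ attain the maximum in (2.3). Summing first over $u_i$ bounds the right side by

$$C2^{\theta L}\prod_{k\ne i}\ \sum_{0\le u_k\le L}2^{-(\theta(\nu_k+k)-k)u_k}\le C2^{\theta L}(1+L)^{r-1}.$$

Integrating over the levels, we obtain for $0<\tau\le1$

$$\int\min\{\tau,q(y)\}\,dy=\int_0^\tau\operatorname{vol}\{q\ge t\}\,dt\le C\tau^{1-\theta}\big(1+\log(1/\tau)\big)^{r-1}.\tag{E.1}$$

**Step 2: averaging over the shift.** For $s\in[1,2]$ we have $q(sy)\ge cq(y)$, and hence $J(sv)\ge cJ(v)$. Averaging over $s$ replaces the sphere by a shell:

$$\mathbb EJ(v)\le CR^{-d}\iint_{\|y-y'\|\ge R}\min\{q(y),q(y')\}\,dy'\,dy.$$

One of the two points has norm at least $R/2$. By symmetry we may assume that it is $y$, at the cost of a factor $2$. Then $q(y)\le C\tau(y)$, where

$$\tau(y)=(R+|y_1|)^{-w_1}\prod_{k\ge2}(1+|y_k|)^{-w_k}\le1.$$

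Apply (E.1) to the integral over $y'$, and substitute $y_1=Ru$. The remaining integral converges because $(1-\theta)w_k>2$ for every $k$. The result is

$$\mathbb EJ(v)\le CR^{-d+1-(1-\theta)w_1}(1+\log R)^{r-1}.$$

Since $w_1=\nu_1+1$, the exponent is $-\gamma$. ∎

We now bound the risk of (5.1). Write $YX=B(b+z)$. The vector $z$ is standard Gaussian and independent of $(Q,\xi)$. The function $\hat L_T$ is even, and $\sigma$ is unchanged when $x$ is replaced by $-x$. So an error at generation $T$ implies

$$\hat L_T(\hat\mu_T-YX)\ge\hat L_T(\hat\mu_T+YX).$$

Put $y=\xi-z$ and $v=2(b+z)$. Then $\hat\mu_\infty-YX=By$ and $\hat\mu_\infty+YX=B(y+v)$. By Proposition 3.2 and Fatou's lemma, the upper limit of the risk is at most the probability that

$$\prod_k\big(\sigma+\|P_kBy\|\big)^{w_k}\ge\prod_k\big(\sigma+\|P_kB(y+v)\|\big)^{w_k}.\tag{E.2}$$

The event $\|z\|>\Delta/2$ has probability at most $C\Delta^{-\gamma}$. Outside it, $\|v\|\in[\Delta,3\Delta]$, and both choices of $\sigma$ in the theorem satisfy $\sigma\asymp\sqrt{\lambda_{\min}}$. By (3.1), the inequality (E.2) then implies $q(y)\le Cq(y+v)$.

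Given $(Q,z)$, the density of $y$ is $p(\cdot+z)$. We have $M_k(u)\le(1+\|z\|)M_k(u+z)$. So Theorem 3.1 gives

$$p(u+z)\le C(1+\|z\|)^{\nu_d+d}\,q(u).$$

On $\{\|z\|\le\Delta/2\}$, the conditional probability of (E.2) is therefore at most $C(1+\|z\|)^{\nu_d+d}J(v)$.

The law of $(b,z)$ is invariant under simultaneous rotations. Given $\|z\|$ and $\|v\|$, the vector $v$ is thus uniform on its sphere. Lemma E.1 and the finiteness of the moments of $\|z\|$ complete the proof. ∎

### E.2 Proof of Theorem 5.1(i)

The first lemma shows that, given $Q$, the collapsed covariance asymptotically carries no information about the error of the mean.

**Lemma E.2.** *Let $(A'_T)$ be a copy of $(A_T)$ that is independent of everything else. Then*

$$\mathrm{TV}\big((\xi^{(T)},A_T),(\xi,A'_T)\big)\to0.$$

*Proof.* **Step 1: unit triangular shifts.** Fix an upper triangular matrix $N$ with unit diagonal. Then $NA_{T+1}=A_TH_TU_{T+1}$, where

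$$H_T=A_T^{-1}NA_T=I+N_T^{-1}D_T^{-1}(N-I)D_TN_T.$$

Conjugation by $D_T$ multiplies the $(k,l)$ entry of $N-I$ by $D_T(l)/D_T(k)$. For $k<l$, this factor decays exponentially. By Proposition 3.2, $H_T\to I$ almost surely.

The matrix $U$ has a Lebesgue density on the space of upper triangular matrices. Hence $\mathrm{TV}(HU,U)\to0$ as a deterministic upper triangular $H$ tends to $I$. Conditioning on $A_T$ and using bounded convergence, we obtain $\mathrm{TV}(NA_{T+1},A_{T+1})\to0$.

**Step 2: general shifts.** Fix an upper triangular matrix $F$ with positive diagonal part $F_0$, and fix $s\ge1$. We have $A_T\overset d=A_sA'_{T-s}$. Moreover $A_s=D_sN_s$ and $FA_s=F_0D_s\tilde N$, where $\tilde N$ has unit diagonal.

Condition on $A_s$, and apply Step 1 to $N_s$ and $\tilde N$. As $T\to\infty$,

$$\mathrm{TV}(A_T,D_sA'_{T-s})\to0,\qquad \mathrm{TV}(FA_T,F_0D_sA'_{T-s})\to0.$$

Thus $\limsup_T\mathrm{TV}(FA_T,A_T)\le\mathrm{TV}(F_0D_s,D_s)$.

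The variables $\log D_s(k)$ are independent. Each is a sum of $s$ i.i.d. terms with a density and finite variance, and $F_0$ shifts it by a constant. By Fact A.2, $\mathrm{TV}(F_0D_s,D_s)\to0$ as $s\to\infty$. Hence $\mathrm{TV}(FA_T,A_T)\to0$.

**Step 3: decoupling.** Fix $s\ge1$ and condition on $(\xi^{(s)},A_s)$. Step 2 gives

$$\mathrm{TV}\big((\xi^{(s)},A_T),(\xi^{(s)},A'_{T-s})\big)\to0.$$

Taking second marginals shows that $\mathrm{TV}(A'_T,A'_{T-s})\to0$. So we may replace $A'_{T-s}$ by $A'_T$ in this display.

Next, $g_1$ is independent of the triple $(\xi^{(T)}-g_1,\ \xi^{(s)}-g_1,\ A_T)$. Conditioning on this triple leaves two Gaussian laws with covariance $I/n$ to compare. Therefore

$$\mathrm{TV}\big((\xi^{(T)},A_T),(\xi^{(s)},A_T)\big)\le\mathbb E\min\{1,\sqrt n\,\|\xi^{(T)}-\xi^{(s)}\|\}.$$

In the same way, $\mathrm{TV}(\xi,\xi^{(s)})\le\varepsilon_s:=\mathbb E\min\{1,\sqrt n\,\|\xi-\xi^{(s)}\|\}$. The upper limit of the distance in the lemma is thus at most $2\varepsilon_s$. Finally, $\varepsilon_s\to0$ as $s\to\infty$. ∎

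**Lemma E.3.** *If $v$ is uniform on the sphere of radius $R\ge1$, then*

$$\mathbb E\int\min\{p(y),p(y+v)\}\,dy\ge cR^{-\gamma}.$$

*Proof.* Since $p$ is positive and continuous, it suffices to treat large $R$. Conditions on $y_{\ge d+1}$ below are vacuous.

**Step 1: a large coordinate.** Condition on all the $U_t$ and on all coordinates of the $g_t$ except the $k$-th. Then $\xi_{\ge k+1}$ is determined, and $\xi_k$ is Gaussian with variance $V_k$. On $\{V_k>x^2\}$, the conditional probability that $|\xi_k|\ge x$ is at least $2\Phi(-1)$.

The variable $V_k$ depends only on the $k$-th diagonal entries of the $U_t$, so it is independent of $\xi_{\ge k+1}$. Proposition 3.3(ii) gives, for $x\ge1$,

$$\mathbb P\{|\xi_k|\ge x,\ \|\xi_{\ge k+1}\|\le1\}\ge cx^{-\nu_k}.\tag{E.3}$$

**Step 2: the density on a tube.** Combine (E.3) for $k=1$, the symmetry $\xi\overset d=-\xi$, and the upper bound in (3.2). For a sufficiently large constant $C_0$, the set

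$$E=\{z:\ R\le z_1\le C_0R,\ \|z_{\ge2}\|\le1\}$$

satisfies $\mathbb P\{\xi\in E\}\ge cR^{-\nu_1}$. Define the tube

$$\mathcal T_R=\{y:\ R/4\le y_1\le2R,\ \|y_{\ge2}\|\le1\}.$$

Let $z\in E$ and $y\in\mathcal T_R$. For $k\ge2$, the density of $(g+Uz)_k$ at $y_k$ is at least $c$, because $g$ is Gaussian and $|(Uz)_k|\le\|U\|$.

The first coordinate is $U(1,1)z_1+S$, where $S$ is an independent centred Gaussian with variance at most $1$. On $\{|S|\le1/8\}$, the ratio $(y_1-S)/z_1$ lies in $[1/(8C_0),3]$. The density of $U(1,1)$ is bounded below on that interval. Hence $p(y\mid z)\ge c/R$.

By (C.1), there is a constant $c_0>0$ such that, for all $R\ge1$,

$$p\ge\tau_R:=c_0R^{-\nu_1-1}\quad\text{on }\mathcal T_R.\tag{E.4}$$

**Step 3: hitting the tube.** Let $R\ge4$ and $\|y\|\le R/4$. Suppose that $v_1>0$ and $\|v_{\ge2}+y_{\ge2}\|\le1$. Then $\|v_{\ge2}\|\le R/2$, so $v_1\in[\sqrt3R/2,R]$ and $y+v\in\mathcal T_R$.

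This patch of the sphere projects onto a unit ball in $\mathbb R^{d-1}$, so its probability is at least $cR^{-(d-1)}$. Therefore

$$\mathbb E\int\min\{p(y),p(y+v)\}\,dy\ge cR^{-(d-1)}I,\qquad I=\int_{\|y\|\le R/4}\min\{p(y),\tau_R\}\,dy.$$

It remains to show that $I\ge cR^{-\beta}$, where $\beta=(1-\theta)(\nu_1+1)$.

**Step 4: the remaining integral.** Suppose first that $k=1$ attains the maximum in (2.3). Then $\beta=\nu_1$. For $R\ge16$, the tube $\mathcal T_{R/16}$ lies in the ball of radius $R/4$ and has volume at least $cR$. By (E.4), $p\ge\tau_{R/16}\ge\tau_R$ on it. Hence $I\ge cR^{-\nu_1}$.

Otherwise $\theta>1/(\nu_1+1)$, so $\beta<\nu_1$. Let $k$ attain the maximum, and set

$$s=R^{(\nu_1+1)/(\nu_k+k)},\qquad p_0(y)=\mathbb E\big[p(y\mid\xi);\ |\xi_k|\ge s\big]\le p(y).$$

By (E.3) and (3.2), the total mass of $p_0$ is of order $s^{-\nu_k}=R^{-\beta}$.

If $|z_k|\ge s$, then $M_1(z),\dots,M_k(z)\ge s$, and (C.3) gives $p(y\mid z)\le Cs^{-k}$. Thus $p_0\le Cs^{-\nu_k-k}\le C'\tau_R$. It follows that $\min\{p,\tau_R\}\ge cp_0$. Using (3.2) once more,

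$$I\ge c\Big(\int p_0-\mathbb P\{\|\xi\|>R/4\}\Big)\ge c'R^{-\beta}-CR^{-\nu_1}.$$

Since $\beta<\nu_1$, this is at least $c''R^{-\beta}$ for large $R$. ∎

We finish with Le Cam's two-point argument. Replacing $\mu_\star$ by $-\mu_\star$ flips the label of the test pair. So the risks of any fixed classifier under the two parameters sum to $1$. Let $t_T$ be the total variation distance between the laws of $(\hat\mu_T,\hat\Sigma_T)$ under the two parameters. For every decision rule,

$$\mathcal R_T(f;\mu_\star,\Sigma_\star)+\mathcal R_T(f;-\mu_\star,\Sigma_\star)\ge1-t_T.\tag{E.5}$$

By Proposition 3.1, the two observations are the same function of $(Q,\xi^{(T)}+b,A_T)$ and of $(Q,\xi^{(T)}-b,A_T)$, respectively. The matrix $Q$ determines $b$ and is independent of $(\xi^{(T)},A_T)$.

By Lemma E.2, replacing $(\xi^{(T)},A_T)$ by $(\xi,A'_T)$ changes the law of each triple by $o(1)$ in total variation. After this replacement, the third component is independent of the other two and has the same law under both parameters. Therefore

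$$\liminf_{T\to\infty}(1-t_T)\ge\mathbb E\int\min\{p(y-b),p(y+b)\}\,dy\ge c\Delta^{-\gamma},$$

where the last step is Lemma E.3 with $v=2b$. Together with (E.5), this proves part (i).

The set $\Theta(\Delta,K)$ is invariant under $\mu_\star\mapsto-\mu_\star$, so parts (i) and (ii) give the stated bounds on $\mathcal M(\Delta,K)$. ∎

### E.3 Proof of Proposition 5.1

For such a rule, (E.5) holds with $t_T$ equal to the distance between the two laws of $\hat\mu_T$ alone. By Proposition 3.3(i),

$$\Sigma_\star^{-1/2}\hat\mu_T\overset d=\pm\Sigma_\star^{-1/2}\mu_\star+\sqrt{V_{1,T}}\,G.$$

Revealing $V_{1,T}$ can only increase the total variation distance. Hence

$$1-t_T\ge2\,\mathbb E\,\Phi\big(-\Delta/\sqrt{V_{1,T}}\big)\longrightarrow2\,\mathbb P\{\sqrt{V_1}\,G_1>\Delta\}.$$

By (3.2), the limit is at least $c\Delta^{-\nu_1}$. ∎
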